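# Variable Selection for Sparse Saturating Additive Nonlinear Systems: A Sharp Threshold Attained Without Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how small a component of an additive nonlinear ARX system can be and still be selected from one trajectory. The nonlinearities are bounded, saturate outside a known interval, and have a known integer Sobolev order β ≥ 2. The noise has a finite fourth moment and a density that is smooth and positive on a sufficiently wide interval. The input is i.i.d. with a smooth positive density, or comes from a sparse dithered feedback law. There may be polynomially many candidate lags in the sample size n, and a small power of n of them may be active. Without mixing or stationarity, we prove that with probability tending to one a nonnegative garrote rejects all zero components and keeps all components whose sample variance exceeds an explicit threshold. This threshold is of smaller order than the minimax estimation error. We also prove that no selector can lower its constant under four further conditions: the noise density is known and regular, the number d of candidates exceeds every power of log n, only $d^{o(1)}$ candidates are active, and the empirical laws of the candidate regressors concentrate.**

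***Index Terms*—Additive nonlinear systems, closed-loop identification, minimax threshold, nonnegative garrote, set convergence, variable selection.**

## I. Introduction

When the structure of a nonlinear system is unknown, its model is usually given more delayed signals than it needs. The additive nonlinear autoregressive system with exogenous input (ANARX)

$$y_k=f_0+\sum_{j=1}^{s}f_j(y_{k-j})+\sum_{l=1}^{t}f_{s+l}(u_{k-l})+\varepsilon_k,\qquad k=1,\dots,n, \tag{1}$$

keeps such a model manageable, because its $d=s+t$ unknown functions are univariate. It remains to decide which of them are present.

Mu, Zheng and Bai [1] combined smooth backfitting with the nonnegative garrote [2], [3] for this purpose. Their Theorems 1 and 4 give set convergence in probability for a fixed, exponentially stable system with i.i.d. input. Neither $d$ nor the functions vary with $n$, and the argument rests on geometric mixing. The penalty must satisfy $\lambda_n/n\gg n^{-2/5}$. Even with orthogonal columns, such a garrote discards components whose mean square is of order $n^{-2/5}$.

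For independent observations, selection with growing $d$ is treated in [4]. Wahl [5] reaches the optimal order of signal strength for a bounded number of active components, using exhaustive search and unspecified constants. Results on selection and estimation for additive time series [6]–[8] rely on stationarity or mixing. Exact constants were found by Ingster and Stepanova [9] and by Butucea and Stepanova [10] in the Gaussian white noise model, where the components are observed separately. Jirak, Meister and Rohde [11] recently proved that additive regression is asymptotically equivalent to a white noise experiment, for i.i.d. data, Gaussian errors and moderately growing $d$. None of these works gives the exact threshold for a system that generates its own regressors.

This paper makes three contributions.

1. We construct a garrote that selects every component above an explicit variance threshold, with $d$ polynomial in $n$. For the smoothness assumed in [1], the threshold has order $n^{-12/13}$ up to a logarithm.
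2. For sparse saturating ANARX systems whose noise density is smooth and positive on a wide enough interval, this guarantee needs no small-gain, mixing or stationarity condition, and it holds in closed loop. Persistent excitation is proved rather than assumed. For a fixed system, the selected set is eventually correct almost surely.
3. Under the additional conditions listed in the abstract, no selector has a smaller constant. The constant involves the Fisher information of the noise and one integral of the marginal density of the regressor. Dependence between lags does not enter it.

Our hypotheses and those of [1] are not nested. They are compared in Section IV.

Several ingredients are borrowed. The weights and the least favorable prior come from minimax testing [12], [9], and weights of this shape were applied to splines in [13]. The initial estimate uses a grouped Dantzig selector [14]. Mixing is replaced by Besag's coding device [15], in the spirit of Chatterjee's analysis of pseudolikelihood [16]. That cross terms between components act as smoothing operators is familiar from additive regression; see [11].

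Section II formulates the problem. Section III treats a general additive model, and Section IV treats the ANARX system and the lower bound. Section V gives examples and Section VI concludes. Proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$. The letter $C$ denotes constants that do not depend on $n$. The sample variance of $g(x_{1j}),\dots,g(x_{nj})$ is written $\operatorname{Var}_n(g)$.

## II. Problem Formulation

Consider first the model

$$y_k=f_0+\sum_{j=1}^d f_j(x_{kj})+\varepsilon_k,\qquad x_{kj}\in[0,1]. \tag{2}$$

For some filtration $(\mathcal F_k)$, the regressors $x_{kj}$ are $\mathcal F_{k-1}$-measurable, while $\varepsilon_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Let $\mathcal I=\{j:f_j\text{ is not constant}\}$ and $q=\max\{1,|\mathcal I|\}$.

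Each index $j$ has a known reference measure $\nu_j$. It is either Lebesgue measure on $[0,1]$ or, for a saturated signal, Lebesgue measure plus unit masses at 0 and 1. For a function of the $j$th regressor, $\int g$ means $\int g\,d\nu_j$ and $\|g\|^2=\int g^2$.

*Assumption 1:* The $x_{kj}$ are coordinates of a random vector $\xi$. No coordinate occurs twice in one row or one column of the array $(x_{kj})$. The vector $\xi$ has a positive density with respect to a product measure whose factor at $x_{kj}$ is $\nu_j$, and the following hold.

i) The density is a product of functions of the cliques of a graph with maximal degree at most $\Delta$, where $\Delta\ge1$.

ii) The conditional density of any one or two coordinates, given all the others, takes values in $[1/C_0,C_0]$. Its derivative in each argument on $(0,1)$, and its mixed second derivative on $(0,1)^2$, are continuous and bounded by $C_0$.

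This condition is local. It prescribes no decay of correlations and no invariance in time.

*Assumption 2:* The $\varepsilon_k$ are identically distributed, with mean zero and finite fourth moment. For a known integer $\beta\ge2$, each $f_j$ lies in the Sobolev space $H^\beta[0,1]$ and satisfies
$$J(f_j):=\int_0^1f_j^{(\beta)}(x)^2dx\le L^2.$$

We fix a function $\psi\in C^2(\mathbb R)$ with $\psi',\psi''$ bounded and
$$E\psi(\varepsilon_1)=0,\qquad E\psi'(\varepsilon_1)=1,\qquad v:=E\psi(\varepsilon_1)^2>0.$$
The choice $\psi(x)=x$ needs no knowledge of the noise law, and then $v$ is the noise variance. The quantities $\beta,L,C_0,\psi$ and the noise law are fixed. Everything else may depend on $n$.

Put $a=1/(4\beta+1)$. For a density $p$ and $H>0$, the threshold is

$$r^2(p,H)=(4\beta+1)L^{2a}\left(\frac{2v^2\,\ell(p)\,H}{\pi(2\beta+1)(4\beta+1)\,n^2}\right)^{2\beta a},\qquad \ell(p)=\int_0^1p(x)^{1/(2\beta)}dx. \tag{3}$$

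## III. Variable Selection and Identification of a General Additive Model

Fix $\eta\in(0,1/2)$, and choose $D$ with
$$d\le D\le n^{C_0},\qquad \log D/\log\log n\to\infty.$$
Let $K,K_0,N$ be powers of two with

$$K\asymp n^{5a/2},\qquad K_0\asymp n^{8a/9},\qquad N\asymp(\log D)^{1/4}. \tag{4}$$

After discarding fewer than $N$ samples we may take $n=Nm$. Split $B_0=\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_N$ of length $m$. Let $\langle\cdot,\cdot\rangle_b$ be the average of products over $B_b$, with norm $\|\cdot\|_b$. In these averages each function is evaluated at its own regressor.

We use three function spaces.

- $V_j$ consists of the piecewise polynomials of degree less than $2\beta$ on $K$ equal bins, with free values at the atoms of $\nu_j$.
- $V_j^0\subset V_j$ consists of the step functions on $K_0$ equal bins, again with free values at the atoms.
- $S\subset V_j$ consists of the natural splines of degree $2\beta-1$ with knots $0,1/K,\dots,1$.

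Let $\Pi$ be the $L_2(\nu_j)$ projection onto $V_j^0$, and define the weak norm
$$[g]=\|\Pi g\|+\|g\|/K_0.$$
Let $f_j^S\in S$ interpolate $f_j$ at the knots. By moving constants into $f_0$, we arrange that $\int f_j^S=0$.

### A. Variable Selection and Set Convergence Analysis

Suppose that we have initial estimates $\tilde f_0\in\mathbb R$ and $\tilde f_j\in V_j$ whose errors $e_0=f_0-\tilde f_0$ and $e_j=f_j^S-\tilde f_j$ obey

$$\sum_{j=1}^d\|e_j\|\le Cq^2\sqrt{K/n}\,\log^2n,\qquad |e_0|+\sum_{j=1}^d[e_j]\le Cq^2\sqrt{K_0/n}\,\log^2n. \tag{5}$$

The first bound allows errors larger than the components to be detected. The second prevents those errors from being attributed to another regressor.

Let $\mathcal M$ be a geometric grid of ratio $1+1/\log n$ in the interval $[n^{-4\beta a}/\log n,\ n^{-4\beta a}\log n]$. For every $j$ and every $\mu\in\mathcal M$, proceed as follows.

*Step 1 (partial residuals):* Compute
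$$R_k=y_k-\tilde f_0-\sum_l\tilde f_l(x_{kl}),\qquad \hat v=\|\psi(R)\|_0^2,\qquad z_k=\tilde f_j(x_{kj})+\psi(R_k).$$

*Step 2 (histograms):* The cells are $N$ equal subintervals of $(0,1)$ together with the atoms of $\nu_j$. Let $\hat p_{jb}$ be the histogram density of the $j$th regressor on $B_b$, rounded up to a positive multiple of $1/N$. Put $\hat p_j=N^{-1}\sum_{b=1}^N\hat p_{jb}$.

*Step 3 (predictors):* Take a basis $\varphi=(\varphi_1,\dots,\varphi_K)^T$ of $\{g\in S:\int g\hat p_j=0\}$ that is orthonormal for the weight $\hat p_j$ and diagonalizes $J$. Put
$$\rho_i=J(\varphi_i),\qquad w_i=(1-\mu\rho_i)_+,\qquad W=\operatorname{diag}(w_i),\qquad \alpha_b=\langle\varphi,z\rangle_b.$$
For $k\in B_b$, $b\ge1$, set
$$\hat g_k=\frac2{N-1}\sum_{1\le c<b}\varphi(x_{kj})^TW\alpha_c.$$

*Step 4 (garrote):* Let $\hat c_{j\mu}$ be the smallest minimizer over $c\ge0$ of

$$\frac12\sum_{k=1}^n(z_k-c\hat g_k)^2+\lambda c,\qquad \lambda=2(1+\eta)\hat v\sqrt{\operatorname{tr}W^2\,\log D}. \tag{6}$$

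The selected set is $\hat{\mathcal I}=\{j:\hat c_{j\mu}>0\text{ for some }\mu\in\mathcal M\}$. The procedure does not use $L$, $q$, the graph, or the law of the regressors.

*Theorem 1:* There is a constant $c_0>0$, depending only on $\beta$, with the following property. Let Assumptions 1 and 2 hold with $q,\Delta\le n^{c_0}$, and let (5) hold with probability tending to one. Put $H=(\sqrt{\log D}+\sqrt{\log q})^2$. Then, with probability tending to one,

$$\big\{j:\operatorname{Var}_n(f_j)\ge(1+3\eta)\,r^2(\hat p_j,H)\big\}\ \subseteq\ \hat{\mathcal I}\ \subseteq\ \mathcal I. \tag{7}$$

*Proof:* See the Appendix. ■

The variance and the threshold in (7) are both evaluated on the observed trajectory, so neither needs to converge. Components below the threshold may be present without affecting the conclusion.

### B. Initial Estimates of the Additive Functions

Given a response $Y$, spaces $U_j$ and a level $\tau$, consider the second-order cone program

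$$\min\sum_j\|g_j\|\quad\text{subject to}\quad\Big|\Big\langle h,\,Y-c-\sum_lg_l\Big\rangle_0\Big|\le\tau\|h\|\ \text{ for all }j\text{ and }h\in U_j. \tag{8}$$

The variables are $c\in\mathbb R$ and $g_j\in U_j$ with $\int g_j=0$. We solve it twice.

*Step 1:* Take $Y=y$, $U_j=V_j$ and $\tau=\sqrt{K/n}\log^2n$. Call the resulting functions $\bar f_j$.

*Step 2:* Take $Y=y-\sum_j(I-\Pi)\bar f_j$, $U_j=V_j^0$ and $\tau=\sqrt{K_0/n}\log^2n$. Call the solution $(\tilde f_0,\bar g_1,\dots,\bar g_d)$, and put $\tilde f_j=(I-\Pi)\bar f_j+\bar g_j$.

*Theorem 2:* Under Assumptions 1 and 2 with $q,\Delta\le n^{c_0}$, these estimates satisfy (5) with probability tending to one. If the data come from one infinite trajectory with $d$ and the functions fixed, and $D=n$, then almost surely $\hat{\mathcal I}=\mathcal I$ for all large $n$.

*Proof:* See the Appendix. ■

## IV. Variable Selection and Identification for the ANARX System

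For the system (1), put $x_{kj}=\operatorname{sat}(y_{k-j})$ for $j\le s$, and $x_{k,s+l}=u_{k-l}$.

*Assumption 3:* The following hold for a fixed $M<\infty$.

i) We have $f_j=f_j\circ\operatorname{sat}$ for $j\le s$, and $|f_0|+\sum_j(\|f_j\|_\infty+\|f_j'\|_\infty)\le M$, with the norms taken on $[0,1]$. At most $O(n^{c_0/3})$ of the functions are nonzero.

ii) The noise is i.i.d., with a density that is positive and $C^2$ on $[-M-1,M+2]$.

iii) The input is of one of two types. In open loop, it is i.i.d. and independent of the noise, with a fixed positive $C^1$ density on $[0,1]$. In closed loop,
$$u_k=\operatorname{sat}\Big(u_k^\circ+\sum_j\kappa_j(x_{kj})+\varepsilon_k'\Big).$$
Here $u^\circ$ is any deterministic reference, at most $O(n^{c_0/3})$ of the $\kappa_j\in C^1[0,1]$ are nonzero, and $\sup_k|u_k^\circ|+\sum_j(\|\kappa_j\|_\infty+\|\kappa_j'\|_\infty)\le M$. The dither $\varepsilon'$ is i.i.d. and independent of the noise, with a fixed density as in ii).

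iv) The values at times $-\max(s,t)<k\le0$ are generated from an arbitrary deterministic state, by this system or by another one satisfying i)–iii) with the same type of input.

*Theorem 3:* Under Assumptions 2 and 3, the system (1) satisfies Assumption 1, with $q,\Delta\le n^{c_0}$ for large $n$. Hence the procedure of Section III satisfies (7) with probability tending to one. For a fixed system and $D=n$, almost surely $\hat{\mathcal I}=\mathcal I$ for all large $n$.

*Proof:* See the Appendix. ■

Compared with [1, Theorem 4], this removes the fixed orders, the exponentially stable equilibrium, the restriction to i.i.d. inputs, the boundedness of the noise, and the assumed excitation condition. It adds saturation and smooth positive densities.

The backfitting theory used in [1] also requires a positive density on a box, and stability with bounded noise does not supply one. For example, if $y_k=y_{k-1}/2+u_{k-1}+\varepsilon_k$ with uniform input and noise, then $(y_{k-1},y_{k-2})$ fills only a parallelogram. Assumption 3 is our way of securing positivity.

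The next theorem shows that the constant in (3) cannot be lowered.

*Theorem 4:* Let the system (1) satisfy Assumptions 2 and 3. Suppose that the noise density is $e^{-\Lambda}$, where $\Lambda\in C^3(\mathbb R)$ and $\Lambda'',\Lambda'''$ are bounded, and put $v=1/E\Lambda'(\varepsilon_1)^2$. Let $\mathcal J$ be a set of inactive indices with $\log|\mathcal J|/\log D\to1$. Suppose that each $j\in\mathcal J$ has a nonrandom density $p_j$, with values in $[1/C_0,C_0]$ and $C_0$-Lipschitz on $(0,1)$, such that

$$P\Big(\Big|\sum_{k=1}^ng(x_{kj})-n\int gp_j\Big|>n^{3/5}\Big)\le C_0e^{-n^{1/5}/C_0}\quad\text{for all Borel }g\text{ with }|g|\le1. \tag{9}$$

Then, for every sequence of selectors $\check{\mathcal I}$ and all large $n$, there are $j\in\mathcal J$ and a function $g$ with the following property. The system with $f_j=g$, and with the data before time 1 generated as before, satisfies Assumptions 2 and 3 with $M+1$ in place of $M$. Under this system,

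$$P\Big(\operatorname{Var}_n(g)\ge(1-2\eta)\,r^2(\hat p_j,\log D)\ \text{ and }\ \check{\mathcal I}\ne\mathcal I\cup\{j\}\Big)\to1.$$

*Proof:* See the Appendix. ■

Integration by parts shows that $\psi=v\Lambda'$ meets the conditions of Section II with this same $v$. If $D=d$ and $q=d^{o(1)}$, then $H\sim\log d$. Since $\eta$ is arbitrary, Theorems 3 and 4 then identify $r^2(\hat p_j,\log d)$ as the exact threshold. The lower bound applies even to selectors that know all the other functions.

For the lags of an open-loop input, (9) follows from Hoeffding's inequality, whatever the plant. It holds for all candidate lags if the system and the reference are time invariant, including before time 1, and the active lags of plant and controller are at most a fixed $s_0$. In that case the last $s_0$ pairs $(\operatorname{sat}y_k,u_k)$ form a Markov chain whose $s_0$-step kernel dominates a fixed multiple of one probability measure. For such a chain, a sum of $n$ terms bounded by one deviates from its stationary mean by more than $x$ with probability at most $Ce^{-x^2/(Cn)}$ [18].

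## V. Illustrative Examples

*Example 1:* Let $s=t=\lfloor n/2\rfloor$, let the noise and dither be Gaussian, and consider
$$y_k=4\sin(2\pi\operatorname{sat}y_{k-1})+4\cos(2\pi\operatorname{sat}y_{k-s})+u_{k-t}^2+\varepsilon_k,\qquad u_k=\operatorname{sat}(u_k^\circ-\operatorname{sat}y_{k-1}+\varepsilon'_k).$$
The gains are large, the memory is comparable to the record, and the bounded reference may drift arbitrarily. Theorem 3 applies.

*Example 2:* Take a fixed plant satisfying Assumptions 2 and 3 with $\beta=2$, a uniform input, and $s=t=\lfloor\sqrt n\rfloor$ candidate lags. Let the noise be Student with five degrees of freedom. The exact threshold for a further input lag is
$$9L^{2/9}\left(\frac{2v^2\log d}{45\pi n^2}\right)^{4/9},\qquad v=\frac43.$$
The choice $\psi(x)=x$ gives $v=5/3$, so its guarantee needs asymptotically 25% more samples.

## VI. Conclusion

For sparse saturating ANARX systems, a nonnegative garrote selects components that are smaller than the minimax estimation error, without mixing or stationarity. Under the conditions of Theorem 4, with $D=d$ and $q=d^{o(1)}$, its threshold is exact. When $q$ is a power of $d$, our upper and lower thresholds differ by a factor less than two, and we have not closed this gap. Unknown $\beta$, nonsaturating nonlinearities, and a lower bound without (9) are not treated.

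## Appendix: Main Theoretical Proofs

We write $A\lesssim A'$ if $A\le C(q\Delta\log n)^cA'$ with an absolute exponent $c$. Since $a\le1/9$, each of the ratios

$$\frac{K_0}{n^a},\qquad\frac K{K_0^3},\qquad\frac{KK_0^2}{\sqrt n},\qquad\frac{\sqrt n\,K^{1/2-\beta}}{K_0},\qquad\frac{n^{2a}}K \tag{10}$$

is at most a negative power of $n$. We choose $c_0$ so small that these ratios and their square roots, multiplied by any of the hidden factors below, still tend to zero. An event is *negligible* if its probability is $O(n^{-c})$ for every $c$. All bounds are uniform in the indices, and $n$ is large.

We use three standard facts.

*Bases.* The spaces $V_j$ and $V_j^0$ have orthonormal bases bounded by $C$. To obtain them, multiply the Legendre polynomials on each bin by the signs in a row of a Hadamard matrix, and add the indicators of the atoms. In particular $\|g\|_\infty\le C\sqrt K\|g\|$ on $V_j$.

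*Interpolation.* Natural spline interpolation satisfies $J(f)=J(f^S)+J(f-f^S)$ [19]. Rolle's theorem on groups of $\beta$ consecutive bins then gives

$$\|f-f^S\|\le CK^{-\beta}J(f)^{1/2},\qquad\|f-f^S\|_\infty\le CK^{1/2-\beta}J(f)^{1/2}. \tag{11}$$

*Delyon's inequality* [17]. For square integrable martingale differences $X_k$,

$$\exp\sum_{i\le k}\Big(X_i-\tfrac16X_i^2-\tfrac13E[X_i^2\mid\mathcal F_{i-1}]\Big)\quad\text{is a supermartingale.} \tag{12}$$

This follows from $e^{x-x^2/6}\le1+x+x^2/3$.

*Lemma 1:* Fix $j,l,b$. For $k\in B_b$, let $A_k$ consist of one or both of the coordinates $x_{kj},x_{kl}$. Let $F_k$ be a function of these two coordinates and their neighbors, with $|F_k|\le1$. Outside a negligible event,
$$\Big|\sum_{k\in B_b}\big(F_k-E[F_k\mid\xi_{A_k^c}]\big)\Big|\le C\Delta\sqrt n\log n.$$

*Proof:* Join $k$ and $k'$ if one of $x_{kj},x_{kl}$ is, or neighbors, one of the coordinates $x_{k'j},x_{k'l}$. This graph has degree at most $4(\Delta+1)$, so it can be colored with $C\Delta$ colors.

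Fix a color and condition on all coordinates outside the union of its sets $A_k$. By Assumption 1 i), the vectors $\xi_{A_k}$ of this color become independent, and each has the same law as it has given $\xi_{A_k^c}$. Each $F_k$ then depends only on its own $\xi_{A_k}$. Apply Hoeffding's inequality and sum over the colors. ■

Let $p_{jb}$ be the average over $k\in B_b$ of the conditional density of $x_{kj}$ given all other coordinates. It is random, takes values in $[1/C_0,C_0]$, and is $C_0$-Lipschitz on $(0,1)$. Let
$$\Omega_n=\Big\{\sum_{k\le n}\varepsilon_k^4\le(1+E\varepsilon_1^4)n\Big\}.$$
The law of large numbers gives $P(\Omega_n)\to1$.

*Lemma 2:* On $\Omega_n$, outside a negligible event, the following hold for all $0\le b\le N$, all $j,l$, and all $g\in V_j$, $h\in V_l$.

(a) If $j=l$, then $|\langle g,h\rangle_b-\int ghp_{jb}|\le K_0^{-2}\|g\|\|h\|$.

(b) If $j\ne l$ or $h\in V_l^0$, then $|\langle g,h\rangle_b|\le C[g][h]$.

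(c) For $\omega=\psi'$ and $\omega=\psi^2/v$, we have $|\langle(\omega(\varepsilon)-1)g,h\rangle_b|\le K_0^{-2}\|g\|\|h\|$.

(d) $|\langle g,\varepsilon\rangle_0|\le C\sqrt{K/n}\,\|g\|\log n$, with $K_0$ in place of $K$ if $g\in V_j^0$.

(e) $\|f_j-f_j^S\|_b\le CK^{-\beta}$.

(f) For every constant $c$ and all $g_j\in V_j$ with $\int g_j=0$,
$$\max_l\|g_l\|\le C\Big\|c+\sum_jg_j\Big\|_0+CK_0^{-2}\sum_j\|g_j\|.$$

*Proof:* If the entries of a bilinear form in the bounded bases are $\lesssim n^{-1/2}$, then its norm is $\lesssim K/\sqrt n$. By (10), the norm is then at most $K_0^{-2}$. There are only polynomially many entries to control.

Lemma 1 with $A_k=\{x_{kj}\}$ therefore gives (a). Applied to $(f_j-f_j^S)^2$, together with (11), it gives (e).

Each entry in (c) and (d) is a normalized martingale sum whose observed and predictable quadratic variations are at most $Cn$ on $\Omega_n$. By (12), such a sum exceeds $\sqrt n\log n$ in modulus only on a negligible part of $\Omega_n$. This proves (c) and (d).

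For (b) with $j\ne l$, take $A_k=\{x_{kj},x_{kl}\}$. It suffices to prove
$$\Big|\iint g(x)h(x')p(x,x')\Big|\le C[g][h]$$
for every density $p$ as in Assumption 1 ii). Split both functions using $\Pi$ and $I-\Pi$. The part $(I-\Pi)g$ vanishes at the atoms and integrates to zero on each coarse bin. In the corresponding variable we may therefore subtract from $p$ its value at the midpoint of the bin, which gains a factor $K_0^{-1}$. When both parts are of this kind, the mixed derivative gives a factor $K_0^{-2}$. This proves the bound. For $j=l$ and $h\in V_j^0$, apply the same subtraction to $p_{jb}$ in (a).

For (f), put $\dot g_k=g_l(x_{kl})-E[g_l(x_{kl})\mid\text{all other coordinates}]$. By (a) and Assumption 1 ii), $\|\dot g\|_0\le C\|g_l\|$. Take $A_k=\{x_{kl}\}$. The conditional means of $c\dot g_k$ and of $g_j(x_{kj})\dot g_k$, $j\ne l$, are zero. That of $g_l(x_{kl})\dot g_k$ is a conditional variance, which is at least $\|g_l\|^2/C_0$. Lemma 1, applied entrywise, yields
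$$\Big\langle c+\sum_jg_j,\dot g\Big\rangle_0\ge\frac{\|g_l\|^2}{C_0}-CK_0^{-2}\|g_l\|\Big(|c|+\sum_j\|g_j\|\Big).$$
Now use the Cauchy–Schwarz inequality and $|c|\le\|c+\sum_j g_j\|_0+C\sum_j\|g_j\|$. ■

*Lemma 3:* Let $p$ take values in $[1/(2C_0),2C_0]$ and be uniformly within $C/N$ of a function that is constant on the cells. Define $\rho_i$ and $w_i$ as in Step 3, with $p$ in place of $\hat p_j$. Uniformly in $p$ and in $\mu$ over the interval defining $\mathcal M$,

$$\sum_iw_i^2\sim\frac{8\beta^2\ell(p)\,\mu^{-1/(2\beta)}}{\pi(2\beta+1)(4\beta+1)},\qquad\frac{\sum_i w_i^2}{\sum_i w_i}\to4\beta a. \tag{13}$$

If $1\le H\le C\log n$, then $\mu^*=ar^2(p,H)/L^2$ lies in that interval. For $\mu\sim\mu^*$,

$$\mu L^2\sim a\,r^2(p,H),\qquad\frac{2v}n\sqrt{H\operatorname{tr}W^2}\sim(1-a)\,r^2(p,H). \tag{14}$$

*Proof:* For a function space $U$, let $n_U(x)$ be the largest dimension of a subspace on which $J(g)\le x\int g^2p$. Then $n_S(x)=1+\#\{i:\rho_i\le x\}$.

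Let $x\le n^{4\beta a}\log n$, so that $x=o(K^{2\beta})$. On a subspace of $H^\beta$ as above, interpolation changes norms by a factor $1+o(1)$, by (11), and does not increase $J$. Hence
$$n_S(x)\le n_{H^\beta}(x)\le n_S((1+o(1))x).$$

Consider the functions whose derivatives of order less than $\beta$ vanish at all cell endpoints. They have codimension $O(N)$ both in $H^\beta$ and in the direct sum of the periodic Sobolev spaces of the cells. The atoms do not affect their norms.

On a periodic cell with constant weight $\bar p$, the eigenvalues are $(2\pi Ni)^{2\beta}/\bar p$, $i\in\mathbb Z$. The number of these not exceeding $x$ is $(\bar px)^{1/(2\beta)}/(\pi N)+O(1)$. Summing over the cells gives
$$\#\{i:\rho_i\le x\}=(1+o(1))\,\ell(p)x^{1/(2\beta)}/\pi+O(N).$$

The sums $\sum w_i$ and $\sum w_i^2$ are the integrals of $\#\{i:\mu\rho_i\le x\}$ over $0<x<1$ against the weights $1$ and $2(1-x)$, respectively. This proves (13). Substituting (3) gives (14). ■

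### Proof of Theorem 1

Work on the event where Lemma 2 and (5) hold. Applying (a) to the indicators of the cells gives $\sup|\hat p_{jb}-p_{jb}|\le C/N$. Therefore

$$\Big|\langle g,h\rangle_b-\int gh\hat p_{jb}\Big|\le\frac CN\|g\|\|h\|,\qquad g,h\in V_j,\quad 1\le b\le N. \tag{15}$$

Moreover, the array $(\hat p_{j1},\dots,\hat p_{jN})$ belongs to a nonrandom family of at most $(2C_0N)^{N(N+2)}=D^{o(1)}$ arrays with values in $[1/(2C_0),2C_0]$.

*1) The noise.* Fix $j$, $\mu$ and an array $(P_1,\dots,P_N)$ in this family. Then $\varphi$ and $W$ are nonrandom. Put
$$\zeta_b=\langle\varphi,\psi(\varepsilon)\rangle_b,\qquad\Gamma_b=\int\varphi\varphi^TP_b,\qquad T_0=\frac m{N-1}\sum_{c\ne b}\zeta_c^TW\zeta_b,$$
where $b,c$ range over $1,\dots,N$. Note that $\sum_b\Gamma_b=NI$.

Let $v'=v(1+C/N)$, and let $\mathcal E_b$ be the event that
$$\tfrac13\|\psi(\varepsilon)h\|_b^2+\tfrac23v\|h\|_b^2\le v'\int h^2P_b\quad\text{for all }h\in V_j.$$
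This event is $\mathcal F_{bm}$-measurable. By (c) and (15), it occurs whenever Lemma 2 holds and the observed array is the fixed one. By (12),

$$E\big[e^{u^T\zeta_b}1_{\mathcal E_b}\mid\mathcal F_{(b-1)m}\big]\le\exp\big(v'u^T\Gamma_bu/(2m)\big) \tag{16}$$

for every $\mathcal F_{(b-1)m}$-measurable vector $u$.

The form $T_0$ is affine in each $\zeta_b$. Apply (16) for $b=N,N-1,\dots,1$, each time replacing $\zeta_b$ by an independent $\mathcal N(0,v'\Gamma_b/m)$ vector. This bounds $E[e^{\tau T_0}\prod_b1_{\mathcal E_b}]$ by the corresponding Gaussian expectation.

In standardized variables, the matrix of the Gaussian form has zero diagonal blocks and off-diagonal blocks $v'\Gamma_c^{1/2}W\Gamma_b^{1/2}/(N-1)$. Its trace is zero and its norm is at most $C$. Its squared Frobenius norm is at most
$$\frac{v'^2}{(N-1)^2}\sum_{b,c}\operatorname{tr}(W\Gamma_bW\Gamma_c)=(1+o(1))v^2\operatorname{tr}W^2.$$
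For $\tau\to0$, its log moment generating function is thus at most $(1+o(1))\tau^2v^2\operatorname{tr}W^2$. Taking $\tau=\pm v^{-1}\sqrt{x/\operatorname{tr}W^2}$, we obtain for $0<x\le C\log n$

$$P\Big(\pm T_0>2v\sqrt{x\operatorname{tr}W^2},\ \bigcap_b\mathcal E_b\Big)\le e^{-(1-o(1))x}. \tag{17}$$

Next put $G_c=\varphi^TW\zeta_c$ and $\delta=\sqrt{K_0/n}$. The nonrandom space $U=V_j^0+f_j^SV_j^0\subset L_2(\nu_j)$ has dimension $O(K_0)$. Each coordinate of $\zeta_c$, and each coordinate of the projection of $G_c$ onto $U$ in an orthonormal basis, has the form $u^T\zeta_c$ with $u$ nonrandom and $|u|\le C$. By (16), outside a negligible event and for all $j$, $\mu$ and the observed arrays,

$$|\zeta_c|+\|G_c\|\lesssim\sqrt{K/n},\qquad\|\operatorname{proj}_UG_c\|\lesssim\delta,\qquad[G_c]\lesssim\delta. \tag{18}$$

The last bound follows from the first two, because $K\le K_0^3$.

*2) The other components.* The garrote coefficient $\hat c_{j\mu}$ is positive exactly when
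$$T:=\sum_k\hat g_kz_k=\frac m{N-1}\sum_{c\ne b}\alpha_c^TW\alpha_b>\lambda.$$

We have $R-\varepsilon=e_0+\sum_le_l+\sum_l(f_l-f_l^S)$. By (a), (e) and (5), $\|R-\varepsilon\|_b\lesssim\sqrt{K/n}$. Together with (c), this gives $\hat v=v+o(1)$.

Expanding $\psi(R_k)$ around $\varepsilon_k$, write $\alpha_b=\zeta_b+\theta_b+\iota_b+\varrho_b$, where
$$\theta_b=\langle\varphi,f_j^S\rangle_b,\qquad\iota_b=\Big\langle\varphi,e_0+\sum_{l\ne j}e_l\Big\rangle_b.$$
The remainder $\varrho_b$ is the block inner product of $\varphi$ with
$$(\psi'(\varepsilon)-1)\Big(e_0+\sum_le_l\Big)+\psi'(\varepsilon)\sum_l(f_l-f_l^S)+O\big((R-\varepsilon)^2\big).$$
By (c), (e) and the supremum bound on $V_j$,
$$|\varrho_b|\lesssim K_0^{-2}\sqrt{K/n}+K^{-\beta}+K^{3/2}/n.$$
Thus (10) gives $|\varrho_b|\sqrt{K/n}\lesssim\delta^2$, and in particular $|\varrho_b|\lesssim\delta$. Also $|\theta_b|\le C\|f_j^S\|$ by (a), and $|\iota_b|\lesssim\delta$ by (b) and (5).

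Two of the products with the noise need more than the Cauchy–Schwarz inequality. By (b), (5) and (18),
$$|\zeta_c^TW\iota_b|=\Big|\Big\langle G_c,e_0+\sum_{l\ne j}e_l\Big\rangle_b\Big|\lesssim\delta^2.$$
Since $f_j^S\,\Pi p_{jb}\in U$, (a) and (18) give
$$|\zeta_c^TW\theta_b|\le\Big|\int G_cf_j^S\,\Pi p_{jb}\Big|+CK_0^{-1}\|G_c\|\|f_j^S\|\lesssim\delta\|f_j^S\|.$$

Finally let $\theta=\int\varphi f_j^S\hat p_j$. By (15), $N^{-1}\sum_b\theta_b=\theta+O(\|f_j^S\|/N)$. Hence
$$\frac m{N-1}\sum_{c\ne b}\theta_c^TW\theta_b=n\theta^TW\theta+O(n\|f_j^S\|^2/N).$$
All terms of $T$ other than this one and $T_0$ are $\lesssim K_0+\sqrt{nK_0}\|f_j^S\|$. Since $\operatorname{tr}W^2\ge n^{2a}/(C\log n)$ by (13), relation (10) yields

$$T=T_0+n\theta^TW\theta+o\big(\sqrt{\operatorname{tr}W^2}+n\|f_j^S\|^2\big). \tag{19}$$

*3) No false selection.* If $j\notin\mathcal I$, then $f_j^S=0$. By (19), selection of $j$ forces $T_0>2v\sqrt{x\operatorname{tr}W^2}$ for some $\mu$, where $x=(1+\eta/2)^2\log D$. Sum (17) over $j$, the $O(\log^2n)$ grid points and the $D^{o(1)}$ arrays. The total is at most $dD^{-1-\eta}$, which tends to zero.

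*4) No omission above the threshold.* Take $x=(\sqrt{\log q}+\eta\sqrt{\log D})^2$. By (17), we have $T_0\ge-2v\sqrt{x\operatorname{tr}W^2}$ for all $j\in\mathcal I$ and all $\mu$, except with probability $D^{-\eta^2+o(1)}$.

Let $j$ belong to the left side of (7). By (15), (e) and $K^{-2\beta}=o(r^2)$,
$$|\theta|^2=\min_c\int(f_j^S-c)^2\hat p_j=(1+o(1))\operatorname{Var}_n(f_j).$$
Moreover $\|f_j^S\|^2\le C|\theta|^2$, because $\int f_j^S=0$. Since $w_i\ge1-\mu\rho_i$,
$$\theta^TW\theta\ge|\theta|^2-\mu J(f_j^S)\ge|\theta|^2-\mu L^2.$$

Choose the grid point nearest to $\mu^*$. We have $\sqrt x+(1+\eta)\sqrt{\log D}\le(1+2\eta)\sqrt H$, so (14) and (19) give
$$\frac{T-\lambda}n\ge(1-o(1))\operatorname{Var}_n(f_j)-(1+2\eta+o(1))\,r^2(\hat p_j,H)>0.$$
Thus $j\in\hat{\mathcal I}$. ■

### Proof of Theorem 2

Work on the event of Lemma 2. Suppose that (8) has a feasible point supported on $\mathcal I$, and let $(h_0,h_1,\dots,h_d)$ be a minimizer minus that point. Put
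$$\Sigma=\sum_{j\ge1}\|h_j\|,\qquad Q=\Big\|h_0+\sum_{j\ge1}h_j\Big\|_0.$$

Minimality gives $\Sigma\le2\sum_{j\in\mathcal I}\|h_j\|\le2q\max_j\|h_j\|$. By (f), $\Sigma\le CqQ$, and then $|h_0|\le Q+C\Sigma\le CqQ$. Feasibility of both points gives $Q^2\le C\tau(|h_0|+\Sigma)$. Therefore

$$|h_0|+\Sigma\le Cq^2\tau. \tag{20}$$

In Step 1, the point $(f_0,(f_j^S)_j)$ is feasible by (d), (e) and (10).

In Step 2, the residual at the point $(f_0,(\Pi f_j^S)_j)$ is
$$\varepsilon+\sum_l(f_l-f_l^S)+\sum_l(I-\Pi)(f_l^S-\bar f_l).$$
By (b) and (20) for Step 1, the inner product of the last sum with $h\in V_j^0$ is $\lesssim\|h\|\sqrt{K/n}/K_0$. This is $o(\|h\|\sqrt{K_0/n})$ by (10). With (d) and (e), this point is feasible too.

Now $(I-\Pi)e_j=(I-\Pi)(f_j^S-\bar f_j)$ and $\Pi e_j=\Pi f_j^S-\bar g_j$. The two applications of (20) give (5).

For a fixed model, the strong law shows that almost surely $\Omega_n$ holds for all large $n$. With $D=n$, the bound $dn^{-1-\eta}$ in part 3 of the preceding proof is summable. In part 4 take $x=2\log n$, which makes the exceptional probability summable as well. For $j\in\mathcal I$, the norm $\|f_j^S\|$ stays bounded away from zero, so (19) gives $T\ge n/C>\lambda$. The Borel–Cantelli lemma completes the proof. ■

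### Proof of Theorem 3

Let $\xi$ consist of all $\operatorname{sat}y_k$ and $u_k$ with $-\max(s,t)<k\le n$. Let $\mathcal F_k$ be generated by the noise and by the dither or open-loop input up to time $k$.

Given the past, $\operatorname{sat}y_k$ has density $Q(x\mid\vartheta_k)$, where $\vartheta_k=f_0+\sum_jf_j(x_{kj})\in[-M,M]$. For $0<x<1$, $Q(x\mid\vartheta)$ is the noise density at $x-\vartheta$. At the atoms,
$$Q(0\mid\vartheta)=P(\varepsilon_1\le-\vartheta),\qquad Q(1\mid\vartheta)=P(\varepsilon_1\ge1-\vartheta).$$
By Assumption 3 ii), $\log Q$ is bounded, and so are its derivatives up to order two in $\vartheta$ and in $x\in(0,1)$. A closed-loop input has a conditional density of the same form. An open-loop input contributes a factor in one coordinate only.

The density $e^\Phi$ of $\xi$ is the product of these factors. Each factor involves $O(n^{c_0/3})$ coordinates, and each coordinate enters $O(n^{c_0/3})$ factors. This gives Assumption 1 i) with $\Delta=O(n^{2c_0/3})$.

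Apart from its own factor, a coordinate enters $\Phi$ only through the arguments $\vartheta_k$ and their analogues for the controller. Its derivatives in these arguments have absolute sum at most $CM$. Hence the oscillation of $\Phi$ in any one coordinate, and its derivative on $(0,1)$, are bounded by $C$. The arguments are additive, so their mixed derivatives vanish, and the mixed derivatives of $\Phi$ are bounded by $C(M+M^2)$. Normalizing $e^\Phi$ in one or two coordinates gives Assumption 1 ii).

The remaining assertions follow from Theorems 1 and 2. ■

### Proof of Theorem 4

Let $P_0$ be the law of the given system, and put $\psi=v\Lambda'$. The events $A_j=\{\check{\mathcal I}=\mathcal I\cup\{j\}\}$ are disjoint, so we can fix $j\in\mathcal J$ with $P_0(A_j)\le1/|\mathcal J|$. Write $r^2=r^2(p_j,\log D)$. Construct $\varphi$, $\rho_i$ and $w_i$ from $p_j$, with $\mu=ar^2/L^2$.

*1) The prior.* Let $g=\sqrt{v/n}\,h^T\varphi$, where the $h_i$ are independent centered Gaussian variables with variances
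$$\sigma_i=2(1-\eta)w_i\sqrt{\log D/\operatorname{tr}W^2}.$$
By Lemma 3,
$$\sum_i\sigma_i^2=4(1-\eta)^2\log D,\qquad\max_i\sigma_i\le n^{-a+o(1)},\qquad\sum_i\sigma_i=n^{a+o(1)},$$
and $\max_i\sigma_i\sum_i\sigma_i=O(\log D)$.

Call $h$ *admissible* if
$$J(g)\le L^2,\qquad(1-\tfrac32\eta)r^2\le\int g^2p_j\le r^2,\qquad\|g\|_\infty\le n^{-0.41}.$$

By (13), (14) and the identity $\mu\rho_iw_i=w_i-w_i^2$, the means of $\int g^2p_j$ and $J(g)$ are asymptotic to $(1-\eta)r^2$ and $(1-\eta)L^2$. Their relative variances are $O(1/\sum_i w_i)$, which tends to zero. The variance of $g(x)$ is at most $CK\max_i\sigma_i/n\le n^{-5/6+o(1)}$, and $\|g\|_\infty$ is at most a constant times the maximum of $|g|$ over $2\beta$ equally spaced points in each bin. So $h$ is admissible with probability tending to one.

For admissible $h$, the compact embedding $H^\beta\subset C^1$ gives $\|g'\|_\infty\to0$. The perturbed system, whose law we call $P_h$, therefore satisfies Assumptions 2 and 3 as claimed.

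*2) Change of measure.* Let $R_k$ now denote the residual of the unperturbed system, and put $g_k=g(x_{kj})$. The initial law and the input mechanism are unchanged, so
$$\log\frac{dP_h}{dP_0}=\sum_k\big(\Lambda(R_k)-\Lambda(R_k-g_k)\big).$$

Since $\Lambda''$ is bounded, $\int_{\mathbb R}e^{\Lambda(x)-2\Lambda(x-c)}dx\le e^{Cc^2}$. Successive conditioning gives $E_0(dP_h/dP_0)^2\le e^{Cn^{0.18}}$. By the Cauchy–Schwarz inequality, the events in (9) are negligible under $P_h$ too.

Apply this to products of the bounded basis functions, and use Lemma 2(c). We obtain an event $\mathcal E$, with $P_h(\mathcal E)\to1$ uniformly over admissible $h$, on which

$$\big\|\langle\omega(\varepsilon)\varphi,\varphi^T\rangle_0-I\big\|_{\rm op}\le\gamma:=C(Kn^{-2/5}+K_0^{-2}),\qquad\omega\in\{1,\psi',\psi^2/v\}. \tag{21}$$

Here $\gamma n^a$ is at most a negative power of $n$, because $7a/2\le7/18<2/5$.

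The same concentration, together with (15), gives $\operatorname{Var}_n(g)\sim\int g^2p_j$ and $\ell(\hat p_j)\sim\ell(p_j)$ in $P_h$-probability. This proves the variance assertion for every admissible $h$.

*3) The likelihood ratio.* Define
$$Z=(nv)^{-1/2}\sum_k\varphi(x_{kj})\psi(R_k),\qquad\zeta=(nv)^{-1/2}\sum_k\varphi(x_{kj})\psi(\varepsilon_k).$$
The vector $Z$ is a function of the data alone, and $R_k=\varepsilon_k+g_k$ under $P_h$.

For admissible $h$, the quantities $\gamma|h|^2$, $\sum_k|g_k|^3$ and $\sqrt{K/n}\sum_k g_k^2$ all tend to zero. Taylor's formula and (21) therefore give, on $\mathcal E$,

$$\log\frac{dP_h}{dP_0}=h^TZ-\tfrac12|h|^2+o(1),\qquad|Z-h-\zeta|=o(1). \tag{22}$$

Let $\bar L$ be the integral of $\exp(h^TZ-|h|^2/2)$ over the whole prior, with $Z$ held fixed. With $A=\operatorname{diag}(\sigma_i/(1+\sigma_i))$,
$$2\log\bar L=Z^TAZ-\sum_i\log(1+\sigma_i).$$

Consider the joint law of $h$ and the data. Let $\chi$ indicate that $h$ is admissible and $\mathcal E$ occurs, and put $X=h+\zeta$. By (12) and (21),
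$$E[\chi e^{u^TX}]\le\exp\Big(\frac{1+\gamma}2\sum_i(1+\sigma_i)u_i^2\Big).$$
Integrate this over $u\sim\mathcal N(0,\tau A)$ with $\tau=(\log D)^{-1/2}$ to get
$$E\big[\chi e^{\tau X^TAX/2}\big]\le\prod_i\big(1-\tau(1+\gamma)\sigma_i\big)^{-1/2}=\exp\Big(\frac\tau2\sum_i\sigma_i+O(1)\Big).$$
Hence $X^TAX\le\sum_i\sigma_i+O_P(\sqrt{\log D})$.

Also $|AX|^2\le\max_i\sigma_i\cdot X^TAX=O_P(\log D)$. By (22), the same upper bound therefore holds for $Z^TAZ$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\log\bar L\le(1-\eta)^2\log D+O_P(\sqrt{\log D}).$$
Thus $\bar L\le D^{1-\eta}$ with probability tending to one.

*4) Conclusion.* By (22), the prior integral of $P_h(A_j)$ over admissible $h$ is at most
$$o(1)+2E_0\big[1_{A_j}\bar L\,1\{\bar L\le D^{1-\eta}\}\big]\le o(1)+\frac{2D^{1-\eta}}{|\mathcal J|}\to0.$$
The admissible set has prior mass tending to one. So for each large $n$ we can choose an admissible $h$ in such a way that $P_h(A_j)\to0$. ■
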